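# SCENARIO-INDEPENDENT ITERATION BOUNDS FOR WARM-STARTED INTERIOR POINT METHODS ON GENERIC TWO-STAGE STOCHASTIC LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal–dual interior point methods (IPM) solve large stochastic programs in few iterations, yet their standard complexity bounds grow at least like the square root of the number $N$ of scenarios.

We consider two-stage linear problems with fixed block dimensions, bounded data, a bounded first-stage feasible set, and uniform complete recourse and Slater conditions. Take any set of equiprobable scenarios and any first-stage cost and right-hand side outside a set of measure $\delta$. We prove that the textbook long-step method, warm-started from a reduced tree of size independent of $N$, reaches accuracy $\varepsilon$ in a number of iterations that is polynomial in $1/\delta$ and $\log(1/\varepsilon)$ and independent of $N$. If the barrier terms are weighted by probability, a bound of this form holds from a cold start and for arbitrary probabilities. Without the warm-start or the weights, the method can need $\Omega(\sqrt N)$ iterations on an open set of first-stage data. For randomly perturbed costs and right-hand sides, we also bound the iterations of the weighted method by a polynomial in the block dimensions, the conditioning, the inverse noise level and $\log N$.

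**Keywords:** Stochastic Programming, Interior-point Methods, Warm-starting, Mesh Independence.

**Classification:** 90C51, 90C15, 90C60.

## 1. Introduction

The deterministic equivalent of a two-stage stochastic program grows linearly with $N$. General theory therefore allows a primal–dual IPM $O(\sqrt N\log(1/\varepsilon))$ short steps or $O(N\log(1/\varepsilon))$ long steps [13]. Observed counts are far smaller. In the experiments of Colombo and Grothey [3], problems with over a million variables typically take a few dozen iterations, and a warm-start from only ten scenarios saves a substantial share of them.

The schemes of [2, 3] follow the central path on one or more reduced trees and expand the resulting point to the full tree. Their analysis gives sufficient conditions for this transfer to succeed. The conditions in [3] tighten as the full tree grows, and the remaining iterations are estimated by the general bounds. Two questions are left open. Does the iteration count really depend on $N$? Can a warm-start change its order of growth?

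We answer both for the standard long-step method, under the boundedness and Slater conditions of Assumption 1.

- For every set of equiprobable scenarios, and all first-stage data $(b,c)$ outside a set of measure $\delta$, one reduced tree of size independent of $N$ gives an iteration bound $C(\delta^{-1}\log(1/\varepsilon))^a$ (Theorem 5.1). The scenarios need not be random or nondegenerate, and their matrices may differ. The constant $C$ depends on the block dimensions and conditioning. The exponent $a$ is linear in the first-stage dimension, and is an absolute constant in the fixed-matrix setting of [3].
- With probability weights, a bound of the same form holds from a cold start, for arbitrary probabilities (Theorem 4.5). The exceptional set in that theorem cannot be removed (Theorem 5.3).
- From a cold start, the unweighted method can need $\Omega(\sqrt N)$ iterations for all $(b,c)$ in a fixed box (Theorem 5.2). Thus warm-starting can remove a polynomial dependence on $N$ altogether.
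- For equiprobable scenarios with randomly perturbed costs and right-hand sides, the dependence on the block dimensions becomes polynomial, at the price of a power of $\log N$ (Theorem 6.1).

The closest earlier result is due to Mehrotra and Özevin [7], who weight the barrier decomposition method of Zhao [14] by the scenario probabilities. Their first-stage iteration bound is independent of $N$ under a probabilistic self-concordance assumption, which we do not need. The reweighted IPM of Lee and Sidford [6] has an iteration bound governed by the rank, which here is proportional to $N$. The smoothed analysis in [4] controls a condition number and retains a polynomial dependence on the problem size. Cutting plane methods [11] need a number of rounds independent of $N$, with every recourse problem solved in each round. Our results concern the ordinary primal–dual method, whose iteration is a single linear solve. The lower bounds are in the spirit of Todd and Ye [10], who prove a cube-root bound for a broad class of long-step methods.

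The main idea is to integrate over the first-stage cost. The influence of the scenarios on the Newton direction lies in a zonotope, whose volume can be integrated over the first-stage feasible set with a bound independent of $N$. For most costs, this controls the Newton direction at every point of a wide neighbourhood at once.

Section 2 fixes the notation and Section 3 studies the Newton direction. Section 4 proves the bound on a single tree, Section 5 treats the warm-start and the lower bounds, and Section 6 treats perturbed problems.

## 2. Notation

A *tree* consists of scenarios $\eta_i=(T_i,W_i,h_i,q_i)$ with probabilities $p_i>0$, $i=1,\dots,N$, where $W_i\in\mathbb R^{m\times n}$. The first-stage matrix $A\in\mathbb R^{m_0\times d}$ has rows $A_j^T$, and first-stage equations are assumed to have been eliminated. The problem is

$$\min\ c^Tx+\sum_{i\ge1}p_iq_i^Ty_i\quad\text{s.t.}\quad Ax+y_0=b,\quad T_ix+W_iy_i=h_i\ (i\ge1),\quad y\ge0. \tag{2.1}$$

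After dividing the multipliers of scenario $i$ by $p_i$, the dual constraints read

$$W_i^T\pi_i+s_i=q_i\ (i\ge1),\qquad \sum_{i\ge1}p_iT_i^T\pi_i-A^Ts_0=c,\qquad s\ge0. \tag{2.2}$$

A point $z=(x,y,\pi,s)$ satisfying all these constraints is *feasible*, and *strictly feasible* if $y,s>0$. Put $p_0=1$ and $w_{ij}=y_{ij}s_{ij}$. The duality gap is $\operatorname{gap}(z)=\sum_{i\ge0}\sum_jp_iw_{ij}$.

If $z$ is feasible for $(b,c)$ and $z'$ for $(b',c')$, the constraints give

$$(y_i'-y_i)^T(s_i'-s_i)=(\pi_i'-\pi_i)^TT_i(x'-x)\qquad(i\ge1), \tag{2.3}$$

$$\sum_{i\ge0}p_i(y_i'-y_i)^T(s_i'-s_i)=(c'-c)^T(x'-x)+(b'-b)^T(s_0'-s_0). \tag{2.4}$$

The left side of (2.4) is at most $\operatorname{gap}(z)+\operatorname{gap}(z')$.

Norms are Euclidean, $B_L$ is the ball of radius $L$ about the origin, $e$ is the vector of ones, and $e_j$ is a coordinate vector.

**ASSUMPTION 1.** The following hold for some $L\ge1$.

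(a) The norms of $T_i,W_i,h_i,q_i$ are at most $L$. The set $\Pi_i=\{\pi:W_i^T\pi\le q_i\}$ lies in $B_L$ and contains a point $\pi_i^\circ$ with $q_i-W_i^T\pi_i^\circ\ge e/L$.

(b) The norms of $A,b,c$ are at most $L$. The set $X_b=\{x:Ax\le b\}$ lies in $B_L$ and contains a point $x^\circ$ with $b-Ax^\circ\ge e/L$.

Boundedness of the nonempty set $\Pi_i$ is equivalent to complete recourse. We call $(b,c)$ *admissible* if part (b) holds. Assumption 1 is in force until Section 6.

Let $\chi$ be the largest norm of the pseudoinverse of a matrix formed by linearly independent rows of $A$. We write $C$ for sufficiently large constants that depend only on $d,m_0,m,n,L,\chi$ and the neighbourhood parameter $\gamma$ below. They may change from line to line. They never depend on $N$ or on the probabilities. In Sections 2 and 3 they are polynomial in $d,m_0,n,L,\chi,1/\gamma$.

### 2.1. Interior point methods

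Fix $\gamma\in(0,1/2]$ and a *root weight* $\omega\in(0,1]$. Put $\omega_0=\omega$ and $\omega_i=1$ for $i\ge1$, and define

$$\mu=\mu(z)=\operatorname{gap}(z)/(\omega m_0+n).$$

We use the following sets of strictly feasible points:

$$\mathcal N^\omega_{-\infty}(\gamma)=\{z:w_{ij}\ge\gamma\omega_i\mu\ \ \forall i,j\},\qquad \mathcal N^\omega(\gamma)=\{z:\gamma\omega_i\mu\le w_{ij}\le\mu/\gamma\ \ \forall i,j\}.$$

A Newton direction $\Delta z$ satisfies the homogeneous versions of the equations in (2.1) and (2.2), together with

$$u_{ij}+v_{ij}=\rho_{ij},\qquad u_{ij}:=\Delta y_{ij}/y_{ij},\quad v_{ij}:=\Delta s_{ij}/s_{ij}. \tag{2.5}$$

As in (2.4), $\sum p_iw_{ij}u_{ij}v_{ij}=0$. Hence

$$\sum_{i,j} p_iw_{ij}(u_{ij}^2+v_{ij}^2)=\sum_{i,j} p_iw_{ij}\rho_{ij}^2. \tag{2.6}$$

---
**Algorithm 1** Long-step method

**Require:** $z\in\mathcal N^\omega(\gamma)$ and $\varepsilon\in(0,1/2]$.

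While $\mu(z)>\varepsilon$:

1. Compute the Newton direction for $\rho_{ij}=\omega_i\mu/(2w_{ij})-1$.
2. Move to $z+\alpha\Delta z$, with the largest $\alpha\in[0,1]$ for which this point lies in $\mathcal N^\omega_{-\infty}(\gamma)$.
---

For $p_i=\omega=1/N$, this is exactly the long-step method of [13, Chapter 5] on the deterministic equivalent, with centring parameter $1/2$. For $\omega=1$, every node of the tree is weighted by its probability.

Let $\Lambda=\max\{1,\|u\|_\infty,\|v\|_\infty\}$.

**LEMMA 2.1.** *A step of Algorithm 1 has the following properties.*

1. *It multiplies $\mu$ by $1-\alpha/2$, and $\alpha\ge1/(2\Lambda^2)$.*
2. *It preserves any inequality $w_{ij}\le\Gamma\omega_i\mu$ with $\Gamma\ge1/\gamma$. In particular, the iterates stay in $\mathcal N^\omega(\gamma)$.*
3. *It satisfies $\alpha|u_{ij}|,\alpha|v_{ij}|\le1+1/\gamma$.*

*Proof.* The change in $\mu$ follows from $\sum p_iw_{ij}u_{ij}v_{ij}=0$. Fix $i,j$ and let $t=w_{ij}/(\omega_i\mu)\ge\gamma$. The new value $t^+$ satisfies

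$$(1-\alpha/2)t^+=t(1+\alpha u)(1+\alpha v)=t(1-\alpha+\alpha^2uv)+\alpha/2 .$$

For $0<\alpha<1/(2\Lambda^2)$, the variables stay positive and the right side is at least

$$\gamma(1-\alpha-\alpha^2\Lambda^2)+\alpha/2>\gamma(1-\alpha/2).$$

This proves 1. If $t\le\Gamma$, we use $1/t\le\Gamma$ and $\Gamma\ge2$ to obtain

$$(1-\alpha/2)t^+\le t(1+\alpha\rho/2)^2\le(1-\alpha/2)\big[\Gamma(1-\alpha/2)+\alpha/2+\alpha\Gamma/8\big]\le(1-\alpha/2)\Gamma .$$

This proves 2. Finally, 3 follows from $\alpha u,\alpha v>-1$ and $|u+v|\le1/\gamma$. □

We also use the following standard fact [8, Part III]. For a strictly feasible primal–dual pair with constraints of full rank, every positive vector of products $w$ is attained by exactly one strictly feasible point. By the implicit function theorem, this point depends smoothly on $w$ and on the data.

The fact applies to (2.1), and to each recourse problem at every $x\in\mathbb R^d$. Indeed, the columns of $W_i$ and the rows of $A$ positively span their spaces, which together with the Slater points gives strict feasibility.

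## 3. The Newton direction

By Lemma 2.1 it suffices to bound $\Lambda$. For $\mu\in(0,1]$, let $\mathcal M(\mu)$ be the set of strictly feasible points with

$$\gamma\mu\le w_{ij}\le\mu/\gamma\quad(i\ge1),\qquad w_{0j}\le\mu/\gamma .$$

It contains every $z\in\mathcal N^\omega(\gamma)$ with $\mu(z)=\mu$, whatever $\omega$ is. We allow any right-hand side in (2.5) with $|\rho_{ij}|\le1/\gamma$, so that (2.6) is at most $C\mu$.

**LEMMA 3.1.** *The smallest singular values of $A$ and $W_i^T$ are at least $L^{-2}$. On $\mathcal M(\mu)$, each of $x,y_i,\pi_i,s_i$ has norm at most $C$. The bound on $s_0$ also holds at every feasible point with gap at most $2$.*

*Proof.* If $\|A\xi\|\le1/L$, then $x^\circ\pm\xi\in X_b$, so $\|\xi\|\le L$. The argument for $W_i^T$ is the same. The bounds on $x$, $y_0$, and on $\pi_i,s_i$ for $i\ge1$, are immediate, and (2.2) bounds $A^Ts_0$. The others follow from

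$$(q_i-W_i^T\pi_i^\circ)^Ty_i=s_i^Ty_i+(\pi_i-\pi_i^\circ)^T(h_i-T_ix),$$

$$(b-Ax^\circ)^Ts_0=y_0^Ts_0+(x-x^\circ)^TA^Ts_0 .\qquad\square$$

For $i\ge1$, $x\in\mathbb R^d$ and $w_i\in[\gamma\mu,\mu/\gamma]^n$, the *local point* at $(x,w_i)$ is the strictly feasible point of the $i$-th recourse problem with products $w_i$. We write its multiplier as $\pi_i(x,w_i)$. Every local point has $s_{ij}\le C$ and $y_{ij}\ge\mu/C$.

The next lemma adapts the usual near-monotonicity argument for the central path [12].

**LEMMA 3.2.** *Local points of one scenario at $x$ and $x'$ satisfy*

$$y_{ij}'/y_{ij},\ s_{ij}'/s_{ij}\le C(1+\|x-x'\|/\mu).$$

*Proof.* By (2.3), $y_i'^Ts_i+y_i^Ts_i'\le C(\mu+\|x-x'\|)$. Keep a single term and divide by $w_{ij}\ge\gamma\mu$. □

At a local point let $Y_i=\operatorname{diag}(y_i)$ and $S_i=\operatorname{diag}(s_i)$, and put

$$M_i=W_iY_iS_i^{-1}W_i^T,\qquad H_i=T_i^TM_i^{-1}T_i,\qquad f_i=T_i^TM_i^{-1}W_iY_i\rho_i .$$

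Define $|\xi|_i=(\xi^TH_i\xi/\mu)^{1/2}$. Since $M_i\succeq(\mu/C)I$, we have $|\xi|_i\le C\|\xi\|/\mu$.

Eliminating $\Delta y_i$ and $\Delta s_i$ gives $M_i\Delta\pi_i=-T_i\Delta x-W_iY_i\rho_i$. Therefore

$$T_i^T\Delta\pi_i=-H_i\Delta x-f_i, \tag{3.1}$$

$$\sum_{i\ge1}p_i(H_i\Delta x+f_i)=-A^T\Delta s_0. \tag{3.2}$$

Formula (3.1) also gives the derivative of $T_i^T\pi_i$ along a curve of local points, with $\rho_i$ the derivative of $\log w_i$.

With $D=Y_iS_i^{-1}$, the matrix $D^{1/2}W_i^TM_i^{-1}W_iD^{1/2}$ is an orthogonal projection, and $D^{1/2}\Delta s_i$ has entries $\sqrt{w_{ij}}\,v_{ij}$. It follows that

$$|\xi^Tf_i|\le C\mu|\xi|_i,\qquad |u_{ij}|,|v_{ij}|\le C(1+|\Delta x|_i)\quad(i\ge1). \tag{3.3}$$

**COROLLARY 3.3.** *For $\omega=1$, Algorithm 1 started with $\mu\le1$ stops within $C/\varepsilon^2$ iterations.*

*Proof.* Here $w_{0j}\ge\gamma\mu$, so (2.6) gives $|u_{0j}|,|v_{0j}|\le C$. Thus $\|\Delta x\|\le C$ by Lemma 3.1, and $\Lambda\le C/\mu$ by (3.3). Halving $\mu$ takes at most $C/\mu^2$ iterations. Sum over the halvings. □

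To replace this power of $1/\varepsilon$ by a power of its logarithm, we need more structure. For $i\ge1$, consider each set $J$ of $m-1$ linearly independent columns of $W_i$, and let $\nu_J$ be a unit vector orthogonal to them. For the index $k=(i,J)$ put

$$a_k=T_i^T\nu_J,\qquad r_k(x)=\nu_J^T(h_i-T_ix),\qquad p_k=p_i .$$

For the root, use the indices $k=(0,j)$ with $a_k=A_j$, $r_k(x)=b_j-A_j^Tx$ and $p_k=1$. In all cases $\nabla r_k=-a_k$ and $\|a_k\|\le L$. Finally, let

$$\psi(t)=\mu/(\mu+|t|).$$

**LEMMA 3.4.** *At a local point over $x$ we have $H_i=\sum_k\theta_ka_ka_k^T$ and $f_i=\sum_kt_ka_k$, where $k$ runs over the indices of scenario $i$ and*

$$0\le\theta_k\le C\psi(r_k(x))^2/\mu,\qquad |t_k|\le C\psi(r_k(x)).$$

*Proof.* Drop the index $i$. We use the Cauchy–Binet expansion familiar from weighted least squares [1]. For any vector $g$,

$$\det(M)\,g^TM^{-1}g=\det(M+gg^T)-\det M=\sum_{|J|=m-1}\det[W_J,g]^2\prod_{j\in J}D_{jj}.$$

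Each nonzero determinant is a multiple of $\nu_J^Tg$. Hence

$$M^{-1}=\sum_J\theta_J\nu_J\nu_J^T,\qquad\theta_J\ge0. \tag{3.4}$$

Testing $\theta_J\nu_J\nu_J^T\preceq M^{-1}$ on the vector $M\nu_J$ gives

$$\theta_J\le1/(\nu_J^TM\nu_J)\le C\mu/\|YW^T\nu_J\|^2 .$$

Now $\|YW^T\nu_J\|\ge\mu/C$ and $e^TYW^T\nu_J=r_k(x)$, so $\|YW^T\nu_J\|\ge(\mu+|r_k(x)|)/C$. Both bounds follow, since $t_k=\theta_J\rho^TYW^T\nu_J$. □

### 3.1. The first-stage constraints

The root products have no lower bound in $\mathcal M(\mu)$. We show that this is harmless once the active first-stage constraints have been identified.

**DEFINITION 3.5.** *Let $0<\kappa<1$. The pair $(b,c)$ is **$\kappa$-separated** if every feasible point with gap at most $\kappa^3$ has two properties: $\max\{y_{0j},s_{0j}\}\ge\kappa$ for all $j$, and the vectors $A_j$ with $y_{0j}<\kappa$ are linearly independent.*

**LEMMA 3.6.** *For any tree, the admissible pairs that are not $\kappa$-separated are covered by $2m_0$ semialgebraic sets. For each set there is a direction, of norm between $1$ and $C$, such that every line in that direction meets the set in parameter measure at most $C\kappa$.*

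*Proof.* Let $\mathcal E_j$ consist of the admissible pairs that have a feasible point with gap at most $\kappa^3$ and $y_{0j},s_{0j}<\kappa$. Suppose that $(b,c)$ and $(b+te_j,c+tA_j)$ both belong to $\mathcal E_j$, with $t>0$. Then (2.4) gives

$$2\kappa^3\ge t\,(t-y_{0j}'+y_{0j}+s_{0j}'-s_{0j})\ge t(t-2\kappa),$$

so $t\le3\kappa$.

Now consider a pair outside all $\mathcal E_j$ for which independence fails at some point. There is a vector $g$ with $A^Tg=0$, supported where $s_0\ge\kappa$, such that $\|g\|_\infty=g_j=1$ for some $j$. Replacing $s_0$ by $s_0-\kappa g$ keeps feasibility and at most doubles the gap. So the pair belongs to the set $\mathcal E_j'$ of admissible pairs having two feasible points, with gaps at most $2\kappa^3$, whose values of $s_{0j}$ differ by $\kappa$.

For each $t$ with $(b+te_j,c)\in\mathcal E_j'$, choose two such points and let $\varphi(t)\in[0,C]$ be the smaller value. For $t'>t$, (2.4) gives

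$$(t'-t)(\varphi(t')+\kappa-\varphi(t))\le4\kappa^3 .$$

Thus $t'-t\ge8\kappa^2$ implies $\varphi(t')\le\varphi(t)-\kappa/2$. These values of $t$ are therefore covered by $C/\kappa$ intervals of length $16\kappa^2$. □

**LEMMA 3.7.** *Let $(b,c)$ be $\kappa$-separated, $\mu\le\kappa^3/C$, $z\in\mathcal M(\mu)$ and $I=\{j:y_{0j}<\kappa\}$. Then*

$$y_{0j}+|A_j^T\Delta x|\le C\mu/\kappa,\quad |\Delta s_{0j}|\le C\qquad(j\in I),$$

$$s_{0j}+|\Delta s_{0j}|\le C\mu/y_{0j}\qquad(j\notin I),$$

*and*

$$\Lambda\le C\big(\kappa^{-1}(1+\|\Delta x\|)+\max_{i\ge1}|\Delta x|_i\big). \tag{3.5}$$

*Proof.* By (2.6), $\Delta y_{0j}^2\le C\mu y_{0j}/s_{0j}$ and $\Delta s_{0j}^2\le C\mu s_{0j}/y_{0j}$. Also $w_{0j}\le\mu/\gamma$, and $s_{0j}\ge\kappa$ on $I$. This gives the first and third bounds.

Next, (2.6) and Lemma 3.1 give

$$\sum_{i\ge1}p_i\|\Delta\pi_i\|\le C\sum_{i\ge1}p_i\|v_i\|\le C .$$

Hence $\|A^T\Delta s_0\|\le C$. The terms with $j\notin I$ are bounded and the rows in $I$ are independent, so $|\Delta s_{0j}|\le C$ on $I$.

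For (3.5), use $|v_{0j}|\le C/\kappa$ on $I$ and $|u_{0j}|\le C\|\Delta x\|/\kappa$ off $I$, together with (2.5) and (3.3). □

## 4. Long steps on an arbitrary tree

We proceed in two steps. First, for most $c$, the first-stage components of the points of $\mathcal M(\mu)$ lie close together. Second, for most $c$, the first-stage Newton step is small at all of them.

Fix the tree, $b$ and $\mu\in(0,1]$, and let $c$ range over $B_L$. Put

$$\ell=1+\log(1/\mu),\qquad R=\mu\ell\le1,\qquad \psi^+(t)=\max_{|t'-t|\le LR}\psi(t').$$

Summing over all indices, including those of the root, define the zonotopes

$$Z(x)=\sum_kp_k\psi(r_k(x))[-a_k,a_k],\qquad Z^+(x)=\sum_kp_k\psi^+(r_k(x))[-a_k,a_k].$$

They do not depend on $c$, and $Z(x)\subseteq Z^+(x')$ whenever $\|x-x'\|\le R$. The next lemma is where $N$ disappears.

**LEMMA 4.1.** $\displaystyle\int_{B_{L+1}}\operatorname{vol}Z^+(x)\,dx\le CR^d.$

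*Proof.* By the volume formula for zonotopes [9],

$$\operatorname{vol}Z^+(x)=2^d\sum_{|\mathcal B|=d}|\det(a_k)_{k\in\mathcal B}|\prod_{k\in\mathcal B}p_k\psi^+(r_k(x)).$$

In each nonzero term, change variables from $x$ to $(r_k(x))_{k\in\mathcal B}$. The Jacobian cancels the determinant. Since $|r_k|\le C$ on $B_{L+1}$, the integral is at most

$$2^d\Big(\sum_kp_k\Big)^d\Big(\int_{-C}^C\psi^+(t)\,dt\Big)^d .$$

Finally, $\sum_kp_k\le m_0+\binom n{m-1}$ and $\int_{-C}^C\psi^+\le2LR+2\mu\log(1+C/\mu)\le CR$. □

Let $z^*=z^*(c)\in\mathcal M(\mu)$ be the point whose products, including those of the root, all equal $\mu$. Starred quantities refer to this point.

### 4.1. Step 1: Width of the neighbourhood

**LEMMA 4.2.** *Let $0<\tau<1$. For all $c$ outside a set of measure at most $\tau$, every $z\in\mathcal M(\mu)$ satisfies $\|x-x^*\|\le C\mu\ell/\tau$.*

*Proof.* Let $g(x)=\sum_{i\ge1}p_iT_i^T\pi_i(x,\mu e)$, which does not depend on $c$. We claim that

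$$c-g(x')\in CZ^+(x')\qquad\text{if }z\in\mathcal M(\mu)\text{ and }\|x'-x\|\le R. \tag{4.1}$$

By (2.2),

$$c-g(x')=-A^Ts_0+\sum_{i\ge1}p_iT_i^T\big(\pi_i(x,w_i)-\pi_i(x,\mu e)\big)+\big(g(x)-g(x')\big).$$

The first term lies in $CZ(x)$, because $s_{0j}(\mu+y_{0j})\le C\mu$.

For the second term, interpolate $\log w_i$ linearly with $x$ fixed. Formula (3.1) and Lemma 3.4 show that it too lies in $CZ(x)$.

For the third term, integrate (3.1) along the segment from $x'$ to $x$. We have $\theta_k\le C\psi(r_k)^2/\mu=C|\psi'(r_k)|$. So the coefficient of $a_k$ is at most $Cp_k$ times the variation of $\psi$ between $r_k(x')$ and $r_k(x)$. As $\psi$ is unimodal, this variation is at most $2\psi^+(r_k(x'))$. This proves (4.1).

Let $U(c)=\{x'\in B_{L+1}:c-g(x')\in CZ^+(x')\}$. By Fubini's theorem and Lemma 4.1,

$$\int\operatorname{vol}U(c)\,dc\le CR^d .$$

Hence $\operatorname{vol}U(c)\le CR^d/\tau$ outside a set of measure $\tau$.

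The set $\mathcal M(\mu)$ is a continuous image of a convex set of product vectors, so it is connected. If one of its points has $\|x-x^*\|=t$, then every smaller distance occurs as well. Choose points at distances $0,2R,4R,\dots$. By (4.1), $U(c)$ contains at least $t/(2R)$ disjoint open balls of radius $R$. Therefore $tR^{d-1}\le CR^d/\tau$. □

### 4.2. Step 2: Bounds on the Schur complement

For $z\in\mathcal M(\mu)$ define

$$\hat H=\sum_j\theta_j^*A_jA_j^T+\sum_{i\ge1}p_iH_i,\qquad \theta_j^*=\mu/(y_{0j}^*)^2\le C\psi(y_{0j}^*)^2/\mu .$$

The scenario terms are evaluated at $z$ and the root terms at $z^*$. The inequality uses $y_{0j}^*\ge\mu/C$. Write $H^*$ for this positive definite matrix when $z=z^*$.

The point $x^*$ is characterised by

$$c=g(x^*)-\mu\sum_jA_j/(b_j-A_j^Tx^*).$$

So $c\mapsto x^*$ is injective, and by (3.1) its derivative is $-(H^*)^{-1}$.

From now on put

$$\beta=4d\ \text{ in general},\qquad \beta=4\ \text{ if }T_i=T\text{ and }W_i=W\text{ for all }i\ge1 .$$

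When $\beta=4$ is used for fixed matrices, the constants may also depend on $A,T,W$.

**LEMMA 4.3.** *For all $c$ outside a set of measure at most $2\tau$, the conclusion of Lemma 4.2 holds and*

$$\|\hat H^{-1}f\|\le C\mu(\ell/\tau)^\beta\qquad\text{for all }z\in\mathcal M(\mu),\ f\in Z(x).$$

*Proof.* Put $K=\ell/\tau$ and exclude the set of Lemma 4.2, so that $\|x-x^*\|\le CK\mu$. Lemma 3.2 and the inequality $\psi(t)\le(1+|t-t'|/\mu)\psi(t')$ give

$$\hat H\succeq H^*/(CK^2),\qquad Z(x)\subseteq CK\,Z(x^*). \tag{4.2}$$

*General matrices.* Let $V(c)=\operatorname{vol}Z(x^*)/\det(\mu H^*)$. Changing variables from $c$ to $x^*$ gives

$$\int V(c)\,dc\le\mu^{-d}\int_{X_b}\operatorname{vol}Z(x)\,dx\le C\ell^d .$$

Thus $V(c)\le CK^d$ outside a further set of measure $\tau$.

By Lemma 3.4 and $\psi^2\le\psi$,

$$\mu\hat HB_1\subseteq C(Z(x)+Z(x^*))\subseteq CK\,Z(x^*).$$

The convex body $(\mu\hat H)^{-1}CK\,Z(x^*)$ therefore contains both $B_1$ and the point $(\mu\hat H)^{-1}f$. The convex hull of $B_1$ and a point $\xi$ has volume at least $\|\xi\|/C$. Hence

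$$\|(\mu\hat H)^{-1}f\|\le\frac{CK^d\operatorname{vol}Z(x^*)}{\det(\mu\hat H)}\le CK^{3d}V(c)\le CK^{4d}.$$

*Fixed matrices.* The vectors $a_k$ now belong to a fixed finite set, and $\hat H$ is a nonnegative combination of their outer products. The argument for (3.4) gives $\hat H^{-1}=\sum_l\lambda_l\xi_l\xi_l^T$, with $\lambda_l\ge0$ and unit vectors $\xi_l$ from another fixed finite set. The nonzero numbers $|\xi_l^Ta_k|$ are bounded below, so

$$\|\hat H^{-1}a_k\|\le\sum_l\lambda_l|\xi_l^Ta_k|\le C\,a_k^T\hat H^{-1}a_k .$$

With (4.2), this yields $\|\hat H^{-1}f\|\le CK^3V'(c)$, where

$$V'(c)=\sum_kp_k\psi(r_k(x^*))\,a_k^T(H^*)^{-1}a_k .$$

Along a line $c+ta_k$, the derivative of $r_k(x^*)$ is exactly $a_k^T(H^*)^{-1}a_k$. The $k$-th term therefore has integral at most $p_k\int_{-C}^C\psi\le Cp_k\mu\ell$ along each such line. By Fubini's theorem, $\int_{B_L}V'\le C\mu\ell$. So $V'(c)\le C\mu K$ outside a set of measure $\tau$. □

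### 4.3. Results for a single tree

**THEOREM 4.4.** *Let $0<\delta<1$ and $\mu_1=\delta^{2\beta+4}/C$. For every tree satisfying Assumption 1(a), there is a set $\mathcal E\subset\mathbb R^{m_0+d}$ of Lebesgue measure at most $\delta$ with the following property. If $(b,c)\notin\mathcal E$ is admissible, $\omega\in(0,1]$, and $z\in\mathcal N^\omega(\gamma)$ has $\mu(z)\le\mu_1$, then*

$$\Lambda\le C\delta^{-\beta-2}\log^{3\beta}(1/\mu(z)).$$

*Proof.* Take $\kappa=\delta/C$ and exclude the pairs that are not $\kappa$-separated. By Lemma 3.6, they have measure at most $\delta/2$.

For every $b$ and every integer $k\ge0$, also exclude the set of Lemma 4.3 for $\mu=2^{-k}$ and $\tau=\delta/(C(k+1)^2)$, with $\gamma/2$ in place of $\gamma$. These sets are defined by Borel functions of $(b,c)$, and their union has measure at most $\delta/2$.

Given $z$, choose $\mu=2^{-k}$ with $\mu/2<\mu(z)\le\mu$. Then $z\in\mathcal M(\mu)$ for the parameter $\gamma/2$. Put $\Theta=C(\ell^3/\delta)^\beta$. Since $\mu\ell^{3\beta}\le C\sqrt\mu$, the constant in $\mu_1$ can be chosen so that Lemma 3.7 applies and $\Theta\mu/\kappa^2$ is as small as we need. In particular, $\|x-x^*\|\le\kappa/(2L)$.

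By (3.2),

$$\hat H\Delta x=-\sum_{i\ge1}p_if_i+\sum_jt_jA_j,\qquad t_j=\theta_j^*A_j^T\Delta x-\Delta s_{0j}.$$

The first sum lies in $CZ(x)$ by Lemma 3.4. We bound $t_j$ using Lemma 3.7.

- For $j\in I$, we have $|t_j|\le C/\kappa$ and $\psi(y_{0j})\ge\kappa/C$.
- For $j\notin I$, we have $y_{0j}^*\ge y_{0j}/2$, so $|t_j|\le C\kappa^{-1}(1+\|\Delta x\|)\psi(y_{0j})$.

Thus $\hat H\Delta x\in C\kappa^{-2}(1+\|\Delta x\|)Z(x)$, and Lemma 4.3 gives

$$\|\Delta x\|\le C\Theta\kappa^{-2}\mu\,(1+\|\Delta x\|).$$

The factor $C\Theta\kappa^{-2}\mu$ is at most $1/2$. Hence $\|\Delta x\|\le2C\Theta\kappa^{-2}\mu\le1$. Now (3.5) and $|\Delta x|_i\le C\|\Delta x\|/\mu$ give $\Lambda\le C\Theta\kappa^{-2}$. □

**THEOREM 4.5.** *In the setting of Theorem 4.4, let $(b,c)\notin\mathcal E$ be admissible. For any $\omega\in(0,1]$, Algorithm 1 started with $\mu\le\mu_1$ stops within*

$$C\delta^{-2\beta-4}\log^{6\beta+1}(1/\varepsilon) \tag{4.3}$$

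*iterations. For $\omega=1$, it may be started with any $\mu\le1$, at the cost of at most $C\delta^{-4\beta-8}$ further iterations.*

*Proof.* By Lemma 2.1, each step multiplies $\mu$ by at most $1-1/(4\Lambda^2)$. Apply Theorem 4.4. For $\omega=1$, first use Corollary 3.3 to reach $\mu_1$. □

**REMARK 1.** The set $\mathcal E$ depends on the tree, but not on $\varepsilon$, $\omega$ or the starting point. Given a sequence of trees, use $\delta=\delta_0/k^2$ for the $k$-th one. The exceptional sets then have total measure at most $2\delta_0$. So almost every admissible $(b,c)$ satisfies all the resulting bounds for some $\delta_0>0$. If the trees grow geometrically, these bounds are polylogarithmic in $N/\varepsilon$.

## 5. Warm-start from a reduced tree

The threshold $\mu_1$ does not depend on $N$, so it can be reached on a tree of bounded size. As in [3], the distance between two scenarios is the sum of the norms of the differences of their four components.

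Step 3 below is the expansion of [2, 3], written in our scaling of the dual variables. Step 4 extends the scenario-wise correction in the proof of [3, Lemma 4.4] to varying matrices.

---
**Algorithm 2** Warm-start from a tree of bounded size

**Require:** The full tree, $\delta$, $\varepsilon$, $\omega$ and $\gamma\le1/(16(1+m_0))$. Put $\mu_2=\mu_1/(4(1+m_0))$.

1. Use a grid to partition the scenarios into clusters of diameter at most $\mu_2/C$. Keep one scenario from each cluster and give it the cluster's probability.
2. On this reduced tree, find the point with all products equal to $1$. Run Algorithm 1 from it, with root weight $1$ and neighbourhood parameter $1/2$, until $\mu\le\mu_2$.
3. Keep $x,y_0,s_0$, and copy $(y_i,\pi_i,s_i)$ from each representative to its cluster.
4. Restore feasibility by setting
$$y_i\leftarrow y_i+W_i^T(W_iW_i^T)^{-1}(h_i-T_ix-W_iy_i),\qquad s_i\leftarrow q_i-W_i^T\pi_i,$$
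$$s_0\leftarrow s_0+A(A^TA)^{-1}\Big(\sum_{i\ge1}p_iT_i^T\pi_i-c-A^Ts_0\Big).$$
5. Run Algorithm 1 on the full tree with parameters $\omega$ and $\gamma$.
---

We can now state the main result.

**THEOREM 5.1.** *Let Assumption 1 hold. The size of the reduced tree and the number of iterations of Algorithm 1 on it are bounded independently of $N$ and $\varepsilon$. For all admissible $(b,c)$ outside a set of measure at most $\delta$, the number of iterations on the full tree is at most (4.3). In particular, this holds for the unmodified long-step method, $p_i=\omega=1/N$.*

*Proof.* A scenario has $m(d+n+1)+n$ bounded entries, so there are at most $(C/\mu_2)^{m(d+n+1)+n}$ clusters. The reduced tree satisfies Assumption 1. By Corollary 3.3, Step 2 takes at most $C/\mu_2^2$ iterations.

Step 2 ends with some $\mu\in(\mu_2/2,\mu_2]$ and all products in $[\mu/2,2\mu]$. By Lemma 3.1, every component of $y$ and $s$ is then at least $\mu/C$. The same lemma bounds each change in Step 4 by a constant times the cluster diameter. If the constant in Step 1 is large enough, the new point is therefore strictly feasible, with all products in $[\mu/4,4\mu]$.

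Its duality measure on the full tree lies in $[\mu/4,4(1+m_0)\mu]$. So the point belongs to $\mathcal N^\omega(\gamma)$ and has duality measure at most $\mu_1$. Theorem 4.5 applies. □

For fixed block dimensions, an iteration on the full tree costs $O(N)$ arithmetic operations. Thus one reduced tree already removes the dependence of the iteration count on $N$. Further intermediate trees, as in [3], can save at most the iterations counted in (4.3).

### 5.1. Lower bounds

Both lower bounds use the simple recourse problem

$$d=m=1,\quad A=(1,-1)^T,\quad T=1,\quad W=(1,-1),\quad q=(1,1)^T,\quad p_i=1/N. \tag{5.1}$$

It minimises $cx+\frac1N\sum_i|h_i-x|$ over $-b_2\le x\le b_1$. The instances below satisfy Assumption 1 with $L=2$. The parameter $\gamma\in(0,1/2]$ is fixed and $N$ is sufficiently large.

**THEOREM 5.2.** *Let $h_i=2$ for all $i$, and let $(b,c)\in[\frac12,1]^2\times[\frac14,\frac12]$. For $\omega=1/N$, the central path has a point with $x=0$ and $\mu\le4$. Started there, Algorithm 1 needs $\Omega(\sqrt N)$ iterations to reach $\mu\le1/2$.*

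By Theorem 5.1, on all but measure $\delta$ of this box, the same method reaches any fixed accuracy in a bounded number of iterations after a warm-start.

**THEOREM 5.3.** *Let $N=M^2$, $b=(1,1)^T$ and $c=1-4/M$. Let $h_i=-1+2i/M$ for $i\le M$, and $h_i=2$ otherwise. For $\omega=1$, Algorithm 1 started with $\mu=1$ needs $\Omega(\sqrt N)$ iterations to reach $\mu\le1/N$.*

So Theorem 4.5 is false without an exceptional set. Both proofs are in the Appendix.

## 6. Polynomial bounds for perturbed problems

The constants of Section 4 grow at least exponentially with the block dimensions. We now remove this growth when the scenario vectors are perturbed too.

Let $p_i=1/N$ with $N\ge2$. Start from arbitrary data, and add to every entry of $b,c,h_i,q_i$ an independent Laplace variable with density $\exp(-|t|/\sigma)/(2\sigma)$, where $0<\sigma\le1$. The matrices are not perturbed. In this section, $C$ denotes quantities bounded by a polynomial of absolute degree in

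$$d,\ m_0,\ n,\ L,\ \chi,\ 1/\gamma,\ 1/\sigma,\ 1/\delta,\ \log N .$$

**THEOREM 6.1.** *With probability at least $1-\delta$, either the perturbed problem violates Assumption 1 or the following holds. For every $\omega\in[1/N,1]$, Algorithm 1 started with $\mu\le1/C$ stops within $C\log(1/\varepsilon)$ iterations. For $\omega=1$, the same holds from any start with $\mu\le1$.*

Assumption 1 does hold if the original data satisfy it with $L/2$ and each noise vector has norm at most $1/L$.

Let $Q_i(h)=\max\{\pi^Th:\pi\in\Pi_i\}$. Define the *margin* $\mathfrak d_i(x)$ as the distance from $h_i-T_ix$ to the set where the maximiser is not unique. It is $L$-Lipschitz in $x$.

**LEMMA 6.2.** *For fixed $i$, $x$ and $t>0$, the probability that scenario $i$ satisfies Assumption 1(a) and $\mathfrak d_i(x)\le t$ is at most $Ct$.*

The proof, given in the Appendix, adapts the edge-length argument of Kelner and Spielman [5].

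**LEMMA 6.3.** *Under Assumption 1(a), let $\hat\pi$ be any maximiser for $Q_i(h_i-T_ix)$. Every local point over $x$ satisfies*

$$\|\pi_i-\hat\pi\|\le C\psi(\mathfrak d_i(x)),\qquad \|H_i\|\le C\psi(\mathfrak d_i(x))^2/\mu .$$

*Proof.* Put $h=h_i-T_ix$. Suppose that $\|S_i^{-1}W_i^Tg\|\le1$, and let $\pi=\pi_i\pm g$. The slack of $\pi$ lies between $0$ and $2s_i$. So $\pi\in\Pi_i$ and $\pi^Th\ge Q_i(h)-C\mu$.

On the ball of radius $\mathfrak d_i(x)$ about $h$, we have $\pi^Th'\le Q_i(h')=\hat\pi^Th'$. Hence $\mathfrak d_i(x)\|\pi-\hat\pi\|\le C\mu$. Also $\|\pi-\hat\pi\|\le2L$, and therefore $\|\pi-\hat\pi\|\le C\psi(\mathfrak d_i(x))$.

Taking $g=0$ gives the first bound. In general we obtain $\|g\|\le C\psi(\mathfrak d_i(x))$. The second bound follows from $g^TM_ig\ge\gamma\mu\|S_i^{-1}W_i^Tg\|^2$. □

*Proof of Theorem 6.1.* Let $F(x)=c^Tx+\frac1N\sum_iQ_i(h_i-T_ix)$, and let $\bar x$ minimise $F$ over $X_b$. We first establish three properties. For each, the probability that Assumption 1 holds and the property fails is at most $\delta/3$.

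*(i) Separation.* The logarithm of the density of $(b,c)$ is $C$-Lipschitz. Its conditional density on any line is therefore at most $C$. By Lemma 3.6, $(b,c)$ is $\kappa$-separated with $\kappa=1/C$.

*(ii) Few small margins.* Apply Lemma 6.2 and Chernoff's bound to the values $t=2^k/N$, $k\ge0$, and to the points of a $1/(LN)$-net of $B_{L+1}$. A union bound gives

$$\#\{i:\mathfrak d_i(x)\le t\}\le CNt\qquad(x\in B_{L+1},\ t\ge1/N).$$

Put $\mu'=\mu+1/N$. Summing over dyadic ranges, we obtain on $B_{L+1}$

$$\#\{i:\mathfrak d_i\le\mu'\}\le CN\mu',\qquad \sum_{\mathfrak d_i>\mu'}\frac1{\mathfrak d_i}\le CN,\qquad \frac1N\sum_i\psi(\mathfrak d_i)\le C\mu'. \tag{6.1}$$

*(iii) Growth.* Condition on everything except $c$. The coordinate $\bar x_l(c)$ is nonincreasing in $c_l$ and bounded by $L$, so

$$\mathbb E\,[\bar x_l(c-te_l)-\bar x_l(c+te_l)]\le2Lt/\sigma .$$

For each $r=2^k/N\le2L$, $k\ge0$, take $t=r/C$. By Markov's inequality, we may assume that all these differences are at most $r/(2\sqrt d)$. Optimality for the costs $c\pm te_l$ then gives

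$$F(x)-F(\bar x)\ge t\big(|x_l-\bar x_l|-r/(2\sqrt d)\big)\qquad(x\in X_b).$$

Choose $r$ with $r\le\|x-\bar x\|\le2r$, and take the largest coordinate. This yields

$$F(x)-F(\bar x)\ge\|x-\bar x\|^2/C\qquad(x\in X_b,\ \|x-\bar x\|\ge1/N). \tag{6.2}$$

Assume these three properties. By Lemma 2.1 and Corollary 3.3, it suffices to show that $\Lambda\le C$ whenever $\mu\le1/C$. Since $\omega\ge1/N$, (2.6) gives $\Lambda\le C\sqrt N$, which settles the case $N\le C$. We may therefore assume that $\mu'\le1/C$.

*The optimal face.* Let $I$ be as in Lemma 3.7, and let $E=\{\xi:A_j^T\xi=0,\ j\in I\}$. Comparing $z$ with an optimal point $\bar z$ in (2.4) gives $\bar y_{0j}s_{0j}\le\kappa^3$. For $j\in I$ this implies $\bar y_{0j}<\kappa$, hence $\bar s_{0j}\ge\kappa$, and hence $\bar y_{0j}=0$. By Lemma 3.7, the projection $\hat x$ of $x$ onto $\bar x+E$ satisfies $\|\hat x-x\|\le C\mu$ and lies in $X_b$.

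Freeze the products of $z$ and put $G(x')=c-\frac1N\sum_iT_i^T\pi_i(x',w_i)$. By Lemma 6.3 and (6.1), on $B_{L+1}$ the vector $G(x')$ is within $C\mu'$ of every subgradient of $F$ at $x'$, and $G$ is $C\mu'/\mu$-Lipschitz. So for $\|\xi\|\le1/2$, the vector $G(x+\xi)$ is within $C\mu'$ of every subgradient at $\hat x+\xi$.

Moreover, $G(x)=-A^Ts_0$, whose projection onto $E$ has norm at most $C\mu$. By convexity, $F(\hat x)-F(\bar x)\le C\mu'\|\hat x-\bar x\|$. With (6.2), this gives

$$\|\hat x-\bar x\|\le C\mu',\qquad F(\hat x)-F(\bar x)\le C\mu'^2 .$$

*Curvature along the face.* Let $\xi\in E$ have norm $r=C'\mu'$, where $C'$ is large compared with the preceding constants. For small $\mu'$ we have $r\le1/2$ and $\hat x+\xi\in X_b$. Then (6.2) gives $F(\hat x+\xi)-F(\hat x)\ge r^2/C$, and therefore

$$\xi^T(G(x+\xi)-G(x))\ge r^2/C .$$

Let primes on $\pi_i$ and $s_i$ refer to the local points at $(x+\xi,w_i)$. By (2.3), the left side equals $\frac1N\sum_iP_i$, where

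$$P_i=(\pi_i-\pi_i')^TT_i\xi=\sum_jw_{ij}\frac{(s_{ij}'-s_{ij})^2}{s_{ij}s_{ij}'} .$$

Lemma 3.2 gives

$$(\pi_i-\pi_i')^TM_i(\pi_i-\pi_i')\le P_i\max_j(s_{ij}'/s_{ij})\le CP_ir/\mu .$$

By Cauchy–Schwarz, $P_i\le Cr|\xi|_i^2$. Summing and using homogeneity, we find

$$\sum_i|\xi|_i^2\ge N\|\xi\|^2/(C\mu')\qquad\text{for all }\xi\in E. \tag{6.3}$$

*The Newton step.* By Lemma 3.7, $\Delta x=\xi+\xi'$ with $\xi\in E$ and $\|\xi'\|\le C\mu$. In particular, $|\xi'|_i\le C$. Put $\Sigma=\sum_i|\xi|_i^2$. Multiply (3.2) by $N\xi^T/\mu$, and use (3.3) and Lemma 3.7 to get

$$\Sigma\le C\sum_i|\xi|_i+CN\|\xi\| .$$

Apply Cauchy–Schwarz to the scenarios with $\mathfrak d_i\le\mu'$. For the others, Lemma 6.3 gives $|\xi|_i\le C\|\xi\|/\mathfrak d_i$. By (6.1) and (6.3),

$$\Sigma\le C\sqrt{N\mu'\Sigma}+CN\|\xi\|\le C\sqrt{N\mu'\Sigma}.$$

Thus $\Sigma\le CN\mu'$ and $\|\xi\|\le C\mu'$. If $\mu\le1/N$, then $|\xi|_i^2\le\Sigma\le C$. Otherwise $|\xi|_i\le C\|\xi\|/\mu\le C$. In both cases (3.5) gives $\Lambda\le C$. □

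We have not tried to optimise the constants or exponents. The bounds describe the growth with $N$ and are too large to predict practical iteration counts. Infeasible methods, incomplete recourse and problems with more than two stages are not covered.

## References

[1] A. BEN-TAL AND M. TEBOULLE, *A geometric property of the least squares solution of linear equations*, Linear Algebra Appl, 139 (1990), pp. 165–170.

[2] M. COLOMBO, J. GONDZIO, AND A. GROTHEY, *A warm-start approach for large-scale stochastic linear programs*, Math Program, 127 (2011), pp. 371–397.

[3] M. COLOMBO AND A. GROTHEY, *A multi-step interior point warm-start approach for large-scale stochastic linear programming*, technical report, School of Mathematics, University of Edinburgh.

[4] J. DUNAGAN, D. A. SPIELMAN, AND S.-H. TENG, *Smoothed analysis of interior-point algorithms: condition number*, arXiv:cs/0302011, 2003.

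[5] J. A. KELNER AND D. A. SPIELMAN, *A randomized polynomial-time simplex algorithm for linear programming*, in Proceedings of the 38th ACM Symposium on Theory of Computing, 2006, pp. 51–60.

[6] Y. T. LEE AND A. SIDFORD, *Solving linear programs with sqrt(rank) linear system solves*, arXiv:1910.08033, 2019.

[7] S. MEHROTRA AND M. G. ÖZEVIN, *Convergence analysis of a weighted barrier decomposition algorithm for two stage stochastic programming*, Technical Report 2007-07, Northwestern University.

[8] C. ROOS, T. TERLAKY, AND J.-P. VIAL, *Theory and Algorithms for Linear Optimization: An Interior Point Approach*, Wiley, Chichester, 1997.

[9] G. C. SHEPHARD, *Combinatorial properties of associated zonotopes*, Canad J Math, 26 (1974), pp. 302–321.

[10] M. J. TODD AND Y. YE, *A lower bound on the number of iterations of long-step primal-dual linear programming algorithms*, Ann Oper Res, 62 (1996), pp. 233–252.

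[11] P. M. VAIDYA, *A new algorithm for minimizing convex functions over convex sets*, Math Program, 73 (1996), pp. 291–341.

[12] S. A. VAVASIS AND Y. YE, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math Program, 74 (1996), pp. 79–120.

[13] S. J. WRIGHT, *Primal-Dual Interior-Point Methods*, SIAM, Philadelphia, 1997.

[14] G. ZHAO, *A log-barrier method with Benders decomposition for solving two-stage stochastic linear programs*, Math Program, 90 (2001), pp. 507–536.

## Appendix A

In problem (5.1), write $y_i=(y_i^+,y_i^-)$. The constraints are

$$y_i^+-y_i^-=h_i-x,\qquad s_i^\pm=1\mp\pi_i,\qquad y_{01}=b_1-x,\qquad y_{02}=b_2+x,$$

$$\tfrac1N\sum_i\pi_i=c+s_{01}-s_{02}.$$

In the next two proofs, $C$ depends only on $\gamma$.

*Proof of Theorem 5.2.* By symmetry, all scenarios carry the same values, so we drop their index. Put $\lambda=2c/(1-c^2)\in[8/15,4/3]$.

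A central point with $x=0$ is given by a solution of

$$\mu=(1-\pi^2)/\pi,\qquad \pi=c+(\mu/N)(1/b_1-1/b_2).$$

By the intermediate value theorem, there is one with $\pi=c+O(1/N)$. At this point $\mu\le4$, and the quantity $\Phi=2-x-\lambda\mu$ is $O(1/N)$. By Lemma 2.1, the root products stay between $\gamma\mu/N$ and $\mu/(\gamma N)$.

Let $K$ be a large constant. We claim that, until $y_{01}$ first falls below $K/\sqrt N$,

$$x\ge0,\qquad |\Phi|\le1/10,\qquad 1/3\le\Delta x\le2. \tag{A.1}$$

Assume that the first two inequalities hold at the current point. The bounds on the root products, together with (2.5), give $|\pi-c|\le C/K^2$ and

$$|\Delta\pi|=|\Delta s_{01}-\Delta s_{02}|\le C(1+|\Delta x|)/K^2 .$$

In particular, $s^\pm$ are bounded away from zero and $y^\pm\le C$. The Newton equations of a scenario give

$$\Delta x=2-x-\frac\mu2\Big(\frac1{s^+}-\frac1{s^-}\Big)-\Big(\frac{y^+}{s^+}+\frac{y^-}{s^-}\Big)\Delta\pi=2-x-\frac{\lambda\mu}2+\vartheta,$$

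where $|\vartheta|\le C(1+|\Delta x|)/K^2$. For large $K$, this forces $|\vartheta|\le1/10$. Hence $\Delta x=(2-x)/2+\Phi/2+\vartheta$ lies in $[1/3,2]$. The next value of $\Phi$ is $(1-\alpha)\Phi-\alpha\vartheta$. This proves (A.1) by induction. Throughout this phase $\lambda\mu\ge9/10$, so $\mu>1/2$.

It remains to count the steps in the phase. All pairs other than $(y_{01},s_{01})$ have bounded relative changes. By the proof of Lemma 2.1, their neighbourhood inequalities hold strictly for $0<\alpha<\alpha_0$, where $\alpha_0=1/C$. Once $y_{01}<\alpha_0/3$, positivity forces $\alpha<3y_{01}<\alpha_0$. Every further step therefore ends with $w_{01}=\gamma\mu/N$.

By Lemma 2.1, one step increases $s_{01}$ by at most a constant factor. Since $Nw_{01}$ stays between two positive constants, one step decreases $y_{01}$ by at most a constant factor. So $y_{01}\ge1/C$ still holds after the first of these blocked steps.

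Each later step both starts and ends with $w_{01}=\gamma\mu/N$. With $u=-\Delta x/y_{01}$ and $\rho=1/(2\gamma)-1\ge0$, this means

$$1+\alpha\rho+\alpha^2u(\rho-u)=1-\alpha/2 .$$

Thus $\alpha\le1/(2\gamma u^2)$ and $\alpha\Delta x\le Cy_{01}^2$. Consequently $1/y_{01}$ grows by at most $C$ per step. It must reach $\sqrt N/K$ before the phase ends. □

*Proof of Theorem 5.3.* For $i>M$ we have $y_i^+\ge1$, so $0<1-\pi_i\le\mu/\gamma$. For $i\le M$ we have $0<1-\pi_i<2$. Hence

$$2/M-\mu/\gamma\le s_{01}-s_{02}\le4/M .$$

Put $\zeta=\gamma/(2(4+1/\gamma))$. Suppose that $\mu\ge1/M$. Either $x<0$, or $s_{02}\le\mu/\gamma$ and $s_{01}\le(4+1/\gamma)\mu$. In both cases $y_{01}\ge2\zeta$. If instead $\mu\le\gamma\zeta/M$, then $s_{01}\ge1/M$ and $y_{01}\le\zeta$. For large $M$, this includes the case $\mu\le1/N$.

A step at most halves $\mu$. So $x$ must travel a distance $\zeta$ in steps that start with $\mu\le2/M$. At the start of such a step, choose $i\le M$ with $|h_i-x|\le2/M$. Since $\max\{s_i^+,s_i^-\}\ge1$, we have $\min\{y_i^+,y_i^-\}\le\mu/\gamma$, and thus $y_i^++y_i^-\le C/M$. By Lemma 2.1,

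$$\alpha|\Delta x|=\alpha|\Delta y_i^+-\Delta y_i^-|\le C/M .$$

At least $\zeta M/C$ steps are needed. □

*Proof of Lemma 6.2.* Drop the index $i$ and write $h$ for $h_i-T_ix$. Let $\mathcal Q$ be the set of $q$ for which $\Pi(q)$ satisfies the conditions of Assumption 1(a). Let $\mathcal Q'$ be the set of $q$ with $\emptyset\ne\Pi(q)\subseteq B_{3L}$. For a set $J$ of $m-1$ independent columns of $W$, let $\lambda_J(q)$ be the length of $\Pi(q)\cap\{W_J^T\pi=q_J\}$.

Almost surely, the active constraints at every point of $\Pi(q)$ are linearly independent. For $q\in\mathcal Q'$, the vector $h$ then lies almost surely in the interior of the normal cone of a vertex. This cone has $m$ facets, each of the form $\operatorname{cone}(W_J)$ with $\lambda_J(q)>0$.

Let $g\sim N(0,t^2I)$ be independent of the data. Let $E_J$ be the event that the segment $[h,h+g]$ meets $\operatorname{cone}(W_J)$ and $|\nu_J^Tg|\ge t/(20m)$. This event is independent of $q$.

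If the margin is at most $t$, the segment leaves the normal cone with probability at least $0.15$. With probability at least $0.95$, all $m$ facet normals satisfy $|\nu_J^Tg|\ge t/(20m)$. Therefore

$$\mathbb P(q\in\mathcal Q,\ \mathfrak d\le t)\le10\sum_J\mathbb P(E_J)\,\mathbb P(q\in\mathcal Q,\ \lambda_J(q)>0). \tag{A.2}$$

Suppose that $q\in\mathcal Q$ and $\lambda_J(q)>0$. Increase every $q_j$ with $j\notin J$ by $\sigma/(nL)$. This shift has three effects.

- The density of $q$ falls by a factor of less than $3$.
- The edge acquires length at least $\sigma/(nL^2)$.
- The new polytope lies in $\pi^\circ+2(\Pi(q)-\pi^\circ)\subseteq B_{3L}$.

Hence

$$\mathbb P(q\in\mathcal Q,\ \lambda_J(q)>0)\le C\,\mathbb E[\lambda_J(q)1_{\mathcal Q'}(q)]. \tag{A.3}$$

Now let $q\in\mathcal Q'$, and let $\hat\pi(h)$ denote the maximiser. Almost surely, the segment crosses normal cones of edges only in their relative interiors. At each crossing, the slope of $Q$ along the segment jumps by $\lambda_J(q)|\nu_J^Tg|$. Thus

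$$\frac t{20m}\sum_J1_{E_J}\lambda_J(q)\le g^T(\hat\pi(h+g)-\hat\pi(h)).$$

The densities of $h$ and $h+g$ differ in $L^1$ by at most $\|g\|_1/\sigma$. The right side therefore has expectation at most $3L\,\mathbb E[\|g\|\,\|g\|_1]/\sigma\le Ct^2$. Combining this with (A.2) and (A.3) gives the bound $Ct$. □
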